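# ON RIGIDITY OF MONOTONE VARIATIONAL-LIKE INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We characterize, within natural classes, the kernels $\eta$ for which three basic theorems on monotone operators survive when $v-u$ is replaced by $\eta(v,u)$. Let $\eta$ be skew, separately continuous, and Lipschitz on a convex set of dimension at least three, and fix one continuous $\eta$-strongly monotone operator. Its variational-like inequality is solvable on all segments and triangles, for all right-hand sides, if and only if $\eta$ is a positive function times a skew biaffine mapping. In dimension at least two, if each $\eta(\cdot,u)$ is a homeomorphism onto an open star-shaped set, then finite $\eta$-monotone sets extend to every point if and only if $\eta$ comes from $v-u$ by changes of variable, frame, and scale. If in addition $\eta$ is skew, Lipschitz, and strongly monotone on a whole Hilbert space, with each $\eta(\cdot,u)$ onto, then Minty's theorem holds if and only if $\eta(v,u)$ is a positive multiple of $g(v)-g(u)$ for a bijection $g$.

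## 1. Introduction

A variational-like inequality is obtained from a variational inequality by putting a kernel $\eta(v,u)$ in place of $v-u$; see Parida, Sahoo, and Kumar [14]. Existence theorems for such problems usually need an assumption that has no counterpart in the classical theory. Liu, Sun, Shim, and Kang [12] require a 0-diagonally concave relation between the operator and $\eta$. Ansari and Yao [1] use the identity $\eta(u,v)=\eta(u,w)+\eta(w,v)$. Huang and Fang [9] put the conclusion of Minty's theorem [13] into the definition of a maximal $\eta$-monotone mapping. This leaves the underlying question open: for which kernels does monotonicity alone give the classical conclusions?

We answer this question for three theorems.

- Theorem 3.1 treats solvability on convex sets of dimension at least three, under the assumptions on $\eta$ made in [12]. Solvability for a single continuous $\eta$-strongly monotone operator, on all segments and triangles and for all right-hand sides, forces $\eta$ to be biaffine up to a positive factor. Corollary 3.2 shows that the 0-diagonally concave relation is necessary once linear perturbations are also allowed.
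- Theorem 3.3 treats the extension of finite monotone sets, which underlies the theorems of Minty [13] and of Debrunner and Flor [7]. It applies to regular kernels (Definition 2.1) in dimension at least two, and needs no skew-symmetry. The kernels with this property are, up to frame and scale, those of Craven's change-of-variable example [6].
- Theorem 3.4 treats Minty's theorem in a Hilbert space of dimension at least two. The kernel is assumed skew, Lipschitz, strongly monotone, and a homeomorphism of the space in its first variable. The theorem then holds exactly when $\eta$-monotonicity is ordinary monotonicity after a change of variable.

No differentiability is assumed, and the dimension may be infinite. The proofs show that each analytic property forces the incidence properties of projective geometry on the directions of $\eta$.

The closest results known to us concern curved spaces. Kristály, Li, López-Acedo, and Nicolae [11] showed that certain convexity assumptions force a Hadamard manifold to be Euclidean. Chaipunya [5] showed that maximal monotonicity need not imply surjectivity in CAT(0) spaces, and gave partial positive results. Zălinescu [17] examined critically several assumptions on $\eta$ that are common in the literature. We are not aware of an earlier classification of kernels by these three properties.

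## 2. Preliminaries

All spaces are real. Let $B$ be a Banach space with dual $B^*$. For vectors $e,e'$, we write $e\sim e'$ if both are nonzero and one is a positive multiple of the other. A convex set is *algebraically open* if it meets every straight line in an open interval, possibly empty or unbounded.

A *kernel* on a set $X$ is a mapping $\eta:X\times X\to B$ with $\eta(u,u)=0$. Given a kernel on a convex set $D\subset B$, a mapping $T:D\to B^*$, a convex set $C\subset D$, a functional $f$, and $z^*\in B^*$, we seek $u\in C$ with

$$\langle Tu-z^*,\eta(v,u)\rangle\ge f(u)-f(v),\quad\forall v\in C.\tag{2.1}$$

This is problem (2.3) of [12], with its two operators combined into one.

**Definition 2.1.** Let $\eta$ be a kernel on $X$.

1. $\eta$ is *skew* if $\eta(u,v)=-\eta(v,u)$.
2. For $X\subset B$, $\eta$ is *Lipschitz* if $\|\eta(u,v)\|\le\delta\|u-v\|$ for some $\delta>0$.
3. For $X\subset B$, a mapping $T:X\to B^*$ is *$\eta$-strongly monotone* if $\langle Tu-Tv,\eta(u,v)\rangle\ge\alpha\|u-v\|^2$ for some $\alpha>0$. In a Hilbert space, $\eta$ is *strongly monotone* if the identity is $\eta$-strongly monotone. We denote that constant by $\tau$.
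4. For convex $X$, $\eta$ is *biaffine* if it is affine in each variable.
5. For a topological space $X$, $\eta$ is *regular* if each $\eta(\cdot,u)$ is a homeomorphism of $X$ onto an open subset of $B$ that is star-shaped about $0$.

**Definition 2.2.** A set $G\subset X\times B^*$ is *$\eta$-monotone* if

$$\langle p,\eta(v,u)\rangle+\langle q,\eta(u,v)\rangle\le0,\quad\forall (u,p),(v,q)\in G.\tag{2.2}$$

For skew $\eta$, this reads $\langle p-q,\eta(u,v)\rangle\ge0$. Mappings are identified with their graphs, and *maximal* refers to inclusion. The kernel has the *extension property* if, for every finite $\eta$-monotone $G$ and every $x\in X$, some $w\in B^*$ makes $G\cup\{(x,w)\}$ $\eta$-monotone.

**Definition 2.3** [12]. $T$ and $\eta$ have the *0-diagonally concave relation* with respect to $z^*$ if $\sum_i\lambda_i\langle Tu-z^*,\eta(u,v_i)\rangle\le0$ for every convex combination $u=\sum_i\lambda_iv_i$ of points of $D$.

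We use two classical geometric results. The first is the fundamental theorem of projective geometry, in its global and local forms.

**LEMMA 2.4** [2, 16]. *(a) Let $V,W$ be real vector spaces of dimension at least three. Every bijection of their projective spaces that maps lines onto lines is induced by a linear bijection $V\to W$.*

*(b) A continuous injection of an open disk into the real projective plane that maps segments into lines is the restriction of a projective transformation.*

**LEMMA 2.5** [4]. *Let $X$ be a set with a family of subsets called lines, each ordered like $\mathbb R$, such that*

- *(a) two distinct points lie on exactly one line;*
- *(b) any three points lie in a proper subset $\Pi$ of $X$ that contains the line through any two of its points and satisfies Pasch's axiom. That is, each line of $\Pi$ divides the rest of $\Pi$ into two sides, and two points lie on different sides exactly when the segment joining them meets that line.*

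*Then there is a bijection of $X$ onto an algebraically open convex subset of a real vector space under which lines and betweenness correspond to the usual ones.*

We also need three auxiliary facts.

**LEMMA 2.6.** *Let $3\le\dim V<\infty$ and let $\varphi:V\setminus\{0\}\to B\setminus\{0\}$ be continuous, with $\varphi(th)\sim t\varphi(h)$ for $t\ne0$. Suppose that $\varphi(P\setminus\{0\})$ spans at most two dimensions for every two-dimensional subspace $P$. Then $\varphi(h)\sim Lh$ for an injective linear mapping $L$.*

*Proof.* The mapping $\varphi/\|\varphi\|$ is odd and continuous. Hence the induced mapping $F$ of projective spaces sends each line *onto* a line. By the Borsuk–Ulam theorem, it sends no projective plane into a line.

Suppose that $F(x)=F(y)$ with $x\ne y$, and work in a projective plane containing $x,y$. Choose $p,q$ such that $F(x),F(p),F(q)$ are not collinear, and let $m$ be the line $pq$. Then $F(x)\notin F(m)$, and the same holds for every line $m'$ close to $m$. Choose such an $m'$ with $m'\cap xy\ne m\cap xy$.

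Project $m$ to $m'$ from $x$, and then back to $m$ from $y$. This defines a projective transformation $\sigma$ of $m$. Let $t'\in m'$ be the intermediate image of $t\in m$. Both $F(t)$ and $F(\sigma t)$ lie on the line through $F(x)$ and $F(t')$, which meets $F(m)$ only once. Thus $F\circ\sigma=F$ on $m$.

The transformation $\sigma$ has exactly two fixed points, $m\cap m'$ and $m\cap xy$, and it is close to the identity. In a suitable coordinate it is therefore multiplication by a number in $(0,1)$. Iteration and continuity show that $F$ is constant on $m$, a contradiction.

So $F$ is injective, and its image is a projective subspace. By Lemma 2.4(a), $\varphi(h)$ is a nonzero multiple of $Lh$ for an injective linear $L$. The multiplier has constant sign because $V\setminus\{0\}$ is connected. Replace $L$ by $-L$ if necessary. $\square$

**LEMMA 2.7.** *Let $\Omega$ span a vector space $V$, with $0\in\Omega$. Let $L_u:V\to B$, $u\in\Omega$, be linear mappings with $L_u(v-u)=L_v(v-u)$. Then there is an alternating bilinear $b:V\times V\to B$ such that $L_uh=L_0h+b(u,h)$. In particular,*

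$$L_u(v-u)=L_0(v-u)+b(u,v)\tag{2.3}$$

*is skew and biaffine.*

*Proof.* Put $A_u=L_u-L_0$. Taking $v=0$ gives $A_uu=0$, and then $A_uv=-A_vu$ on $\Omega$. If $\sum t_iu_i=0$ with $u_i\in\Omega$, it follows that $\sum t_iA_{u_i}$ vanishes on $\Omega$, hence on $V$. Thus $u\mapsto A_u$ extends linearly to $V$. Take $b(u,h)=A_uh$. $\square$

The next lemma uses the duality between motions and stresses that is familiar for tensegrity frameworks [15].

**LEMMA 2.8.** *Suppose that the extension property holds for sets of at most three elements. Let $x,u_1,\dots,u_k$ be distinct, $k\in\{2,3\}$, and let $\sum_i\lambda_i\eta(u_i,x)=0$ with all $\lambda_i>0$. Then there are $\mu_{ij}=\mu_{ji}\ge0$ such that*

$$\lambda_i\eta(x,u_i)=\sum_{j\ne i}\mu_{ij}\eta(u_j,u_i),\quad i=1,\dots,k.\tag{2.4}$$

*Proof.* Let $\{(u_i,p_i)\}$ be $\eta$-monotone and extend it by $(x,w)$. Multiply the inequalities between $(x,w)$ and $(u_i,p_i)$ by $\lambda_i$ and add. This gives $\sum_i\lambda_i\langle p_i,\eta(x,u_i)\rangle\le0$.

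This linear inequality in $(p_1,\dots,p_k)$ is thus a consequence of the finitely many inequalities (2.2). By Farkas' lemma, it is a nonnegative combination of them. Comparing the coefficients of each $p_i$ gives (2.4). $\square$

## 3. Characterization theorems

We begin with the solvability of (2.1).

**THEOREM 3.1.** *Let $D$ be a convex subset of a Banach space $B$ with $3\le\dim D\le\infty$. Let $\eta$ be a skew Lipschitz kernel on $D$ such that each $\eta(\cdot,v)$ is continuous. Let $T:D\to B^*$ be continuous and $\eta$-strongly monotone. The following are equivalent.*

- *(a) Problem (2.1) with $f=0$ is solvable for every $z^*\in B^*$ and every closed segment or triangle $C\subset D$.*
- *(b) There is a skew biaffine $\beta:D\times D\to B$ such that $\eta(v,u)\sim\beta(v,u)$ whenever $u\ne v$.*
- *(c) For every nonempty weakly compact convex $C\subset D$ and every continuous $\eta$-monotone $S:C\to B^*$, there is $u\in C$ with $\langle Su,\eta(v,u)\rangle\ge0$ for all $v\in C$.*

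*Proof.* Clearly (c) implies (a). Assume (b). The sets

$$K(v)=\{u\in C:\langle Sv,\eta(v,u)\rangle\ge0\}=\{u\in C:\langle Sv,\beta(v,u)\rangle\ge0\}$$

are closed and convex, hence weakly compact. Suppose that a convex combination $u=\sum\lambda_iv_i$ belongs to no $K(v_i)$. Monotonicity gives $\langle Su,\beta(v_i,u)\rangle<0$ for all $i$, although $\sum\lambda_i\beta(v_i,u)=0$. This is impossible, so Fan's lemma [8] gives a point $u$ common to all $K(v)$. Testing at $u+t(v-u)$, dividing by $t$, and letting $t\downarrow0$ proves (c).

Now assume (a). For a segment or triangle $C$, add the inequalities for solutions $u_1,u_2$ with data $z_1^*,z_2^*$. This gives $\alpha\|u_1-u_2\|\le\delta\|z_1^*-z_2^*\|$. Thus the solution mapping $J:B^*\to C$ is single-valued and continuous. Moreover,

$$J(Tu)=u,\qquad J^{-1}(u)=Tu+N(u),\tag{3.1}$$

where $N(u)=\{p:\langle p,\eta(v,u)\rangle\le0\text{ for all }v\in C\}$. Strong monotonicity also shows that $\eta(v,u)\ne0$ for $v\ne u$.

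*Step 1: the direction of $\eta$ is constant along segments.* Let $u$ be an inner point of a segment $C$. By (3.1), $J$ maps the complement of $Tu+N(u)$ onto the disconnected set $C\setminus\{u\}$. Therefore the union of the open half-spaces

$$\{p:\langle p,\eta(v,u)\rangle>0\},\quad v\in C\setminus\{u\},$$

is disconnected. Two of these half-spaces intersect unless their defining vectors have opposite directions. So exactly two directions occur, and they are opposite. By continuity, one occurs on each side of $u$.

Skewness now shows that $\eta(v,u)$ has one direction for all $u<v$ on an oriented segment. The pair of endpoints is included by continuity.

*Step 2: the directions at a point are linear.* Fix a polytope $Q\subset D$ of dimension $n\ge3$, with relative interior $Q^\circ$ and direction space $V$. Let $u\in Q^\circ$ and let $P\subset V$ be two-dimensional. Choose a triangle $C\subset Q\cap(u+P)$ with $u$ in its relative interior. By Step 1, $N(u)=W^\perp$, where $W$ is the span of $\eta(C,u)$.

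If $\dim W\ge3$, the complement of $Tu+W^\perp$ is simply connected. We could then contract the loop $T(\partial C)$ in this complement. Applying $J$ would contract $\partial C$ in $C\setminus\{u\}$, which is impossible. Hence $\dim W\le2$.

Apply Lemma 2.6 to $h\mapsto\eta(u+\varepsilon h/\|h\|,u)$, with $\varepsilon$ small. We obtain an injective linear $L_u:V\to B$, normalized by $\|L_u\|=1$, such that

$$\eta(v,u)\sim L_u(v-u),\quad v\in Q\setminus\{u\}.\tag{3.2}$$

By skewness, for distinct $u,v\in Q^\circ$,

$$L_u(v-u)=r(u,v)L_v(v-u),\qquad r(u,v)=r(v,u)^{-1}>0.\tag{3.3}$$

The mapping $u\mapsto L_u$ is continuous. Indeed, let $u_k\to u$, and choose $a_1,\dots,a_n\in Q^\circ$ such that the vectors $a_i-u$ form a basis of $V$. By (3.3), for large $k$ the range of $L_{u_k}$ lies in the finite-dimensional space $\sum_iL_{a_i}(V)$. Any limit point $L$ of $(L_{u_k})$ has norm one. By (3.3) again, $Lh$ is a nonnegative multiple of $L_uh$ for each $h$. Thus $L=L_u$. It follows that $r$ is continuous too.

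*Step 3: $r$ is a cocycle.* We claim that, for distinct $x,y,z\in Q^\circ$,

$$r(x,y)r(y,z)r(z,x)=1.\tag{3.4}$$

Call the triple *twisted* if $e_1=L_x(y-x)$, $e_2=L_y(z-y)$, and $e_3=L_z(x-z)$ are linearly independent. If $m$ is its centroid, then

$$3L_x(m-x)=e_1-r(x,z)e_3,\quad 3L_y(m-y)=e_2-r(y,x)e_1,\quad 3L_z(m-z)=e_3-r(z,y)e_2.$$

By (3.3), these three vectors lie in the image of a two-dimensional space under $L_m$. For a twisted triple, the vanishing of their determinant in the basis $e_1,e_2,e_3$ is (3.4).

For fixed $x,y$, the triple is twisted exactly when $L_x(y-x)$, $L_x(z-x)$, $L_y(z-y)$ are independent. This is the nonvanishing of a polynomial in $z$. Moving one vertex at a time, we see that twisted triples are dense as soon as one exists. In that case (3.4) follows by continuity.

Suppose instead that no triple is twisted. Then $L_u(P)=L_v(P)$ for every two-dimensional $P$ containing $v-u$. So $A_{uv}=L_v^{-1}L_u$ is an automorphism of $V$ preserving all these subspaces. It multiplies $v-u$ by $r(u,v)$, and it acts on $V/\mathbb R(v-u)$ as a scalar $s(u,v)$. Consequently,

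$$\det A_{uv}=r(u,v)s(u,v)^{n-1}.$$

We have $A_{zx}A_{yz}A_{xy}=I$. Since $n\ge3$, the quotient of $V$ by the span of $y-x$ and $z-x$ is nonzero. Passing to it gives $s(x,y)s(y,z)s(z,x)=1$. Taking determinants now gives (3.4).

*Step 4: construction of $\beta$.* Fix $o\in Q^\circ$, put $r(o,o)=1$, and replace $L_u$ by $r(o,u)L_u$. By (3.4), we now have $L_u(v-u)=L_v(v-u)$. Lemma 2.7, with origin $o$, gives a skew biaffine $\beta_Q$ on $Q\times Q$. By (3.2), $\eta(v,u)\sim\beta_Q(v,u)$ whenever $u\ne v$ and at least one of the two points is in $Q^\circ$.

Let $u\ne v$ be arbitrary in $Q$, and choose $p\in Q^\circ$ off the line $uv$. For $0<t\le1$,

$$\eta((1-t)v+tp,u)\sim(1-t)\beta_Q(v,u)+t\beta_Q(p,u).$$

If $\beta_Q(v,u)=0$, letting $t\downarrow0$ gives $\eta(v,u)\sim\beta_Q(p,u)$, and likewise $\eta(u,v)\sim\beta_Q(p,v)$. Then $L_p(u-p)\sim-L_p(v-p)$, contrary to the injectivity of $L_p$. Hence $\beta_Q(v,u)\ne0$, and the limit gives $\eta(v,u)\sim\beta_Q(v,u)$.

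Such a $\beta_Q$ is unique up to a positive constant. Indeed, for $u\in Q^\circ$, another choice gives a linear mapping pointwise proportional to $L_u$, hence equal to $\lambda(u)L_u$. Skewness forces $\lambda$ to be constant. Normalize all $\beta_Q$ at one fixed pair of points, using only polytopes that contain this pair. They are then compatible and define $\beta$ on $D\times D$. $\square$

**COROLLARY 3.2.** *Let $D$, $\eta$, and $T$ be as in Theorem 3.1. The following are equivalent.*

- *(a) Problem (2.1) is solvable for all $z^*\in B^*$, all linear $f\in B^*$, and all closed segments and triangles $C\subset D$.*
- *(b) $\eta$ is biaffine.*
- *(c) $T$ and $\eta$ have the 0-diagonally concave relation with respect to every $z^*\in B^*$.*

*Proof.* It is immediate that (b) implies (c). Under (c), the Knaster–Kuratowski–Mazurkiewicz lemma applies to the closed sets of points $u\in C$ that satisfy (2.1) for a given $v$. This gives (a).

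Assume (a). By Theorem 3.1, $\eta(v,u)=c(u,v)\beta(v,u)$ with $c$ positive and symmetric. Fix $C$, a point $u$ in its relative interior, and $f\in B^*$.

The solution mapping $J_\varepsilon$ for the functional $-\varepsilon f$ is continuous, and strong monotonicity gives $\|J_\varepsilon(Tx)-x\|\le\varepsilon\|f\|/\alpha$ on $C$. For small $\varepsilon>0$, apply Brouwer's theorem to $x\mapsto u+x-J_\varepsilon(Tx)$. It gives $x$ with $J_\varepsilon(Tx)=u$. Hence there is $p\in B^*$ with

$$c(u,v)\langle p,\beta(v,u)\rangle\ge\langle f,v-u\rangle,\quad\forall v\in C.\tag{3.5}$$

Let $C$ be a segment and let $v'<u<v$ on it. If $f$ increases along $C$, then (3.5) gives $c(u,v)\ge c(u,v')$. If $f$ decreases, it gives the reverse inequality. By symmetry and continuity, $c$ is constant on the pairs of each segment.

Let $C$ be a triangle with direction space $P$, and write $c(h)$ for this constant on the line $u+\mathbb Rh$. Using both $h$ and $-h$, we see that (3.5) is an equality. Letting $f$ run through a basis of $P^*$ gives a linear $A:P\to P$ with $c(h)Ah=h$ for all $h\neq0$. So $A$ is scalar and $c(h)$ is constant.

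In a polytope of dimension at least two, all chords that meet the relative interior therefore have the same constant. By continuity, $c$ is constant on the polytope, and hence on $D$. $\square$

In the next theorem, the domain has no given linear structure. The extension property produces one.

**THEOREM 3.3.** *Let $B$ be a Banach space with $2\le\dim B\le\infty$, and let $\eta$ be a regular kernel on a topological space $X$. The following are equivalent.*

- *(a) $\eta$ has the extension property.*
- *(b) The extension property holds for sets of at most three elements.*
- *(c) There exist a bijection $g$ of $X$ onto an algebraically open convex subset $\Omega$ of a vector space $V$, linear bijections $L_u:V\to B$, and a positive symmetric function $c$ such that*

$$\eta(v,u)=c(u,v)L_u\big(g(v)-g(u)\big),\quad\forall u,v\in X.\tag{3.6}$$

*Under (c), a set $G$ is $\eta$-monotone if and only if $\{(g(u),p\circ L_u):(u,p)\in G\}$ is monotone in the ordinary sense.*

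*Proof.* The last assertion follows from the symmetry of $c$, and (a) clearly implies (b).

Assume (c), and let $\{(u_i,p_i)\}$ be finite and $\eta$-monotone. By Farkas' lemma, this set extends to $x$ provided that

$$\lambda_i\ge0,\quad\sum_i\lambda_i\eta(u_i,x)=0\quad\Longrightarrow\quad\sum_i\lambda_i\langle p_i,\eta(x,u_i)\rangle\le0.$$

Put $t_i=\lambda_ic(x,u_i)$ and normalize so that $\sum t_i=1$. Then $g(x)=\sum t_ig(u_i)$, and the last sum equals $\sum_{i,j}t_it_j\langle p_i,L_{u_i}(g(u_j)-g(u_i))\rangle$. This is nonpositive by monotonicity, so (a) holds.

It remains to deduce (c) from (b).

*Step 1: lines.* For $a\in X$ and $e\in B\setminus\{0\}$, define the ray

$$R(a,e)=\{x\in X:\eta(x,a)\in[0,\infty)e\}.$$

By regularity, it is closed and homeomorphic to $[0,1)$, with $a$ corresponding to $0$. Its closed, connected, noncompact subsets are exactly its closed tails. Call $\ell=R(a,e)\cup R(a,-e)$ a line through $a$.

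Say that $x$ is *between* $u$ and $v$ if $\eta(u,x)\sim-\eta(v,x)$. In this case Lemma 2.8 gives

$$\eta(x,u)\sim\eta(v,u),\qquad\eta(x,v)\sim\eta(u,v).\tag{3.7}$$

Let $x\in R(a,e)$, $x\ne a$. By (3.7), the ray $R(x,-\eta(a,x))$ is contained in $R(a,e)$. It is therefore the tail beginning at $x$. In particular, $x$ is between $a$ and every later point of $R(a,e)$.

Now let $y\ne a$ lie on $\ell$, on the same side of $x$ as $a$. Either $y$ is between $a$ and $x$, by what we have just proved, or $a$ is between $y$ and $x$. In both cases (3.7) gives $\eta(y,x)\sim\eta(a,x)$. So this closed half of $\ell$ is a tail of $R(x,\eta(a,x))$. It contains $x$, so it is that whole ray.

Thus $\ell$ is also a line through $x$. Two distinct points lie on exactly one line, and betweenness agrees with the natural order of each line.

*Step 2: planes.* For a two-dimensional subspace $W\subset B$, put $\Pi=\Pi(x,W)=\{v:\eta(v,x)\in W\}$. Fix $u\in\Pi\setminus\{x\}$ and choose coordinates in $W$ with $\eta(u,x)=(1,0)$.

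Suppose that $\eta(v,x)\sim(s,1)$ and $\eta(v',x)\sim(s',-1)$, where $s+s'<0$. Then Lemma 2.8 applies to $u,v,v'$. It expresses $\eta(x,u)$ as a combination of $\eta(v,u)$ and $\eta(v',u)$. Both coefficients are positive, because $v,v'$ are off the line $xu$. Hence

$$\operatorname{span}\{\eta(x,u),\eta(v,u)\}=\operatorname{span}\{\eta(x,u),\eta(v',u)\}.$$

Both $s$ and $s'$ take all real values. So this span is one and the same subspace $W_u$ for all points of $\Pi$ off the line $xu$. Therefore $\Pi\subset\Pi(u,W_u)$. Interchanging $x$ and $u$ gives equality. In particular, $\Pi$ contains the line through any two of its points.

Let $\ell\subset\Pi$ be a line. For each $u\in\ell$, the homeomorphism $\eta(\cdot,u)$ shows that $\Pi\setminus\ell$ has exactly two components. It also shows that every other line of $\Pi$ through $u$ passes from one component to the other at $u$. Since segments are connected, Pasch's axiom follows.

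In the next two steps we construct $g$ and linear bijections $L_u$ such that

$$\eta(v,u)\sim L_u(g(v)-g(u)),\quad u\ne v.\tag{3.8}$$

*Step 3: dimension at least three.* Planes are now proper subsets of $X$, so Lemma 2.5 gives $g:X\to\Omega$.

Three distinct lines through $u$ lie in a plane exactly when some line avoiding $u$ meets all three. This holds in $X$ by Step 2, and it holds in $\Omega$. Hence the correspondence between lines through $g(u)$ and lines through $u$ is a collineation between the projective spaces of $V$ and $B$. By Lemma 2.4(a),

$$\eta(v,u)=m(v,u)L_u(g(v)-g(u)),\qquad m(v,u)\ne0.$$

Let $u,v,v'$ be noncollinear and let $y$ be between $v$ and $v'$. Then $y$ is on the side of the line $uv$ that contains $v'$, and on the side of $uv'$ that contains $v$. So $\eta(y,u)$ is a positive combination of $\eta(v,u)$ and $\eta(v',u)$. It follows that $m(v,u)$ and $m(v',u)$ have the same sign. Changing the sign of $L_u$ if necessary, we obtain (3.8).

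*Step 4: dimension two.* Let $a_1,a_2,a_3$ be noncollinear. Let $\Delta$ be the open triangle that they determine, that is, the intersection of the three corresponding open half-planes.

For $x\in\Delta$, each line $a_ix$ separates the other two vertices. Thus the vectors $\eta(a_i,x)$ satisfy a linear relation with positive coefficients, and all $\mu_{ij}$ in (2.4) are positive. Conversely, (2.4) shows that every point of $X$ lies in some open triangle.

Put $t_1=1/\mu_{23}$, $t_2=1/\mu_{13}$, and $t_3=1/\mu_{12}$. Then (2.4) becomes

$$\eta(x,a_i)\sim\sum_{j\ne i}t_j\eta(a_j,a_i),\quad i=1,2,3.\tag{3.9}$$

This determines $[t_1:t_2:t_3]$ as a continuous injective function of $x$. By invariance of domain, it is a chart on $\Delta$. Lines through the vertices are straight in this chart.

In fact all segments are straight. Fix $x\in\Delta$ and let $t'$ be the chart of the smaller triangle $a_1a_2x$. By (3.9) at $a_1$ and $a_2$, the ratio $t_j'/t_3'$ is an affine function of $t_j/t_3$ for $j=1,2$. So segments that start at $x$ and run in the smaller triangle are straight in the chart $t$. The same holds for the other two smaller triangles. Together with the segments towards the vertices, this covers every segment of $\Delta$ starting at $x$.

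By Lemma 2.4(b), the changes of chart are locally projective. Since $X$ is simply connected, continuation of one chart gives a local homeomorphism $d$ from $X$ to the sphere $S^2$ that maps lines into great circles.

No two points $u,y$ have antipodal images. Otherwise, take $y'$ near $y$ and off the line $uy$. The lines $y'u$ and $y'y$ would map into the same great circle. They would then coincide near $y'$, and hence coincide, which is impossible.

Each segment therefore maps injectively onto an arc shorter than $\pi$. So $d$ is injective, and its image is open, convex, and free of antipodal pairs. Such a set lies in an open hemisphere, and central projection gives $g$.

Finally, (3.9) shows that (3.8) holds on each angle smaller than $\pi$ with vertex $u$, for a linear bijection depending on the angle. On overlapping angles these bijections are positive multiples of one another. Thus a single $L_u$ works in all directions.

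*Step 5: symmetry of the factor.* Identify $X$ with $\Omega$, and write $\eta(v,u)=m(v,u)L_u(v-u)$ with $m>0$. Apply Lemma 2.8 to a triangle $a_1a_2a_3$ and its centroid. For $\{i,j,k\}=\{1,2,3\}$, we get

$$\mu_{ij}m(a_j,a_i)=\mu_{ik}m(a_k,a_i)>0.$$

Multiply these three identities cyclically. The function $r(u,v)=m(v,u)/m(u,v)$ then satisfies (3.4) on noncollinear triples. A fourth point off the line gives the same identity on collinear triples.

Hence $r(u,v)=\rho(u)/\rho(v)$ for a positive function $\rho$. The function $c(u,v)=m(v,u)/\rho(u)$ is symmetric. Replacing $L_u$ by $\rho(u)L_u$ and putting $c(u,u)=1$ gives (3.6). $\square$

On a whole Hilbert space, the usual growth conditions on $\eta$ remove the frames $L_u$ as well.

**THEOREM 3.4.** *Let $H$ be a Hilbert space with $2\le\dim H\le\infty$. Let $\eta:H\times H\to H$ be a skew, Lipschitz, strongly monotone kernel such that each $\eta(\cdot,u)$ is a homeomorphism of $H$ onto itself. The following are equivalent.*

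- *(a) $I+M$ is onto for every maximal $\eta$-monotone $M\subset H\times H$.*
- *(b) $\eta$ has the extension property.*
- *(c) There is a bijection $g:H\to H$ such that $\eta(v,u)\sim g(v)-g(u)$ whenever $u\ne v$.*

*Proof.* With $\kappa=\tau/\delta$, we have

$$\langle v-u,\eta(v,u)\rangle\ge\kappa\|v-u\|\,\|\eta(v,u)\|.\tag{3.10}$$

*(a) implies (b).* Let $G=\{(u_i,p_i)\}$ be finite and $\eta$-monotone, and let $x\in H$. We have

$$\langle u-x-p_i,\eta(u,u_i)\rangle\ge\tau\|u-u_i\|^2-\delta\|u_i-x-p_i\|\,\|u-u_i\|.$$

Hence $G\cup\{(u,u-x):\|u-x\|=R\}$ is $\eta$-monotone for large $R$. Let $M$ be a maximal extension. Each $\lambda M$ with $\lambda>0$ is also maximal, so there is $(x_\lambda,w_\lambda)\in M$ with $x_\lambda+\lambda w_\lambda=x$.

If $w_\lambda\ne0$, put $e=w_\lambda/\|w_\lambda\|$ and $u=x+Re$. Monotonicity gives

$$(R-\|w_\lambda\|)\langle e,\eta(u,x_\lambda)\rangle\ge0.$$

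Since $u-x_\lambda\sim e$, the second factor is positive. Thus $\|w_\lambda\|\le R$, and $x_\lambda\to x$ as $\lambda\downarrow0$. By continuity of $\eta(\cdot,u_i)$, any weak limit point of $w_\lambda$ extends $G$ to $x$.

*(b) implies (c).* Take a representation (3.6) with $0\in\Omega$. Skewness and the symmetry of $c$ allow us to apply Lemma 2.7. Thus

$$\eta(v,u)\sim\beta(g(v),g(u)),\qquad\beta(y,x)=L(y-x)+b(x,y),$$

with $L$ bijective and $b$ alternating. Define an alternating bilinear mapping on $\mathbb R\times V$ by

$$\widehat\beta((s,y),(t,x))=L(ty-sx)+b(x,y).$$

Let $P\subset V$ be two-dimensional, and let $K\subset\mathbb R\times P$ be the open convex cone over $\{1\}\times(\Omega\cap P)$.

*Claim.* If $p\ne0$ is a boundary point of $K$ with a unique supporting plane, then $\widehat\beta(p,\cdot)$ has rank at most one on $\mathbb R\times P$.

To prove this, put $p_k=p+(1/k,0)\in K$ and define $u_k\in H$ by $p_k\sim(1,g(u_k))$. The mapping $g$ preserves betweenness, so $u_k$ tends to the far end of a ray from $o=g^{-1}(0)$. As $\eta(\cdot,o)$ is onto, $\|\eta(u_k,o)\|\to\infty$. As $\eta$ is Lipschitz, $\|u_k\|\to\infty$.

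Let $\nu$ be a weak limit point of $u_k/\|u_k\|$. Apply (3.10) to $u_k$ and a fixed point of $g^{-1}(P)$, and pass to the limit. We get

$$\langle\nu,\widehat\beta(p,q)\rangle\ge\kappa\|\widehat\beta(p,q)\|,\quad\forall q\in K.$$

For $\|w\|\le\kappa$, the functional $q\mapsto\langle\nu+w,\widehat\beta(p,q)\rangle$ is therefore nonnegative on $K$ and zero at $p$. Since the supporting plane is unique, all these functionals are multiples of a single one. This proves the claim.

Almost every boundary point of a convex set in $\mathbb R^3$ with nonempty interior has a unique supporting plane. By the claim, $\widehat\beta$ therefore vanishes on some pair of independent vectors of $\mathbb R\times P$. Its values on this three-dimensional space then span at most two dimensions. They include $L(P)$, so $b(P,P)\subset L(P)$.

It follows that $[x,y]=L^{-1}b(x,y)$ always lies in the span of $x$ and $y$. For $x\ne0$, the mapping $[x,\cdot]$ thus acts on $V/\mathbb Rx$ as a scalar $\psi(x)$. Put $\psi(0)=0$. Since the bracket is alternating,

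$$[x,y]=\psi(x)y-\psi(y)x.$$

This identity also shows that $\psi$ is linear. Therefore

$$\beta(y,x)=L\big((1+\psi(x))y-(1+\psi(y))x\big).$$

If $1+\psi(x)=0$ at some $x\in\Omega$, then $\beta(\cdot,x)$ takes its values in a line, contrary to regularity. So $1+\psi>0$ on $\Omega$. Set

$$\widetilde g(u)=\frac{Lg(u)}{1+\psi(g(u))}.$$

Then $\eta(v,u)\sim\widetilde g(v)-\widetilde g(u)$, and $\widetilde g(H)$ is an algebraically open convex set containing $0$.

The claim applies to this new representation too, with $L=I$ and $b=0$. Suppose that $\widetilde g(H)\cap P\ne P$ for some two-dimensional subspace $P$. Choose a boundary point $y$ of this section with a unique supporting line, and put $p=(1,y)$. Then $\widehat\beta(p,(t,x))=ty-x$ has rank two, contrary to the claim. Hence $\widetilde g$ is onto, which proves (c).

*(c) implies (a).* By (3.10), $h=g^{-1}$ satisfies

$$\langle h(y)-h(x),y-x\rangle\ge\kappa\|h(y)-h(x)\|\,\|y-x\|.\tag{3.11}$$

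For a unit vector $e$, the set $h(x+\mathbb Re)=\{u:\eta(u,h(x))\in\mathbb Re\}$ is connected. The nondecreasing function $t\mapsto\langle h(x+te),e\rangle$ thus has connected range, so it is continuous. By (3.11), $h$ is continuous on lines.

The operator $M\circ h$ is maximal monotone in the ordinary sense, and $h$ is monotone, hemicontinuous, and everywhere defined. Hence $A=h+M\circ h$ is maximal monotone. A maximal monotone operator whose inverse is bounded on bounded sets is onto; see [3, Chapter II] for both facts.

If $z\in Ay$ and $z_0\in Ay_0$, then (3.11) gives $\kappa\|h(y)-h(y_0)\|\le\|z-z_0\|$. So it suffices to show that $g$ is bounded on bounded sets. This belongs to Kovalev's theory of mappings satisfying (3.11) [10], and we include the short argument.

Fix a unit vector $e$. For $u$ in a given bounded set and $R$ large, the unit vectors along $u+Re$ and $Re-u$ are within $\kappa/2$ of $e$. Thus

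$$\langle g(u)-g(-Re),e\rangle\ge\frac\kappa2\|g(u)-g(-Re)\|,\qquad\langle g(Re)-g(u),e\rangle\ge0.$$

Adding gives $\|g(u)-g(-Re)\|\le(2/\kappa)\|g(Re)-g(-Re)\|$. So $A=(I+M)\circ h$ is onto, and (a) follows. $\square$

**Example 3.5.** Minty's theorem fails for kernels arbitrarily close to $v-u$. On $\mathbb R^2$, take

$$\eta(v,u)=v-u+\varepsilon(\sin(v_1-u_1),0),\quad0<\varepsilon<1.$$

All hypotheses of Theorem 3.4 hold. For $a=(\pi/2,1)$, the origin is between $-a$ and $a$. However, $\eta(0,-a)=(\pi/2+\varepsilon,1)$ is not parallel to $\eta(a,-a)=(\pi,2)$. So (3.7) fails, and $I+M$ is not onto for some maximal $\eta$-monotone $M$.

**Example 3.6.** On $\mathbb R^3$, let $\eta(v,u)=v-u+u\times v$. This kernel is skew, biaffine, regular, and strongly monotone, and it is Lipschitz on bounded sets. Its values on the three sides of the triangle $0,e_1,e_2$ are linearly independent. It is therefore not a positive multiple of any difference $g(v)-g(u)$. So difference kernels do not suffice in Theorems 3.1 and 3.3, and the global Lipschitz condition cannot be dropped from Theorem 3.4.

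**Example 3.7.** Theorem 3.1 fails in dimension two. Let $\varphi$ be an odd homeomorphism of the unit circle that is close to the identity and is not induced by a linear mapping. For $v\ne u$, put

$$\eta(v,u)=\|v-u\|\,\varphi\big((v-u)/\|v-u\|\big),$$

and take $T=I$. Each set $\{v:\langle p,\eta(v,u)\rangle<0\}$ is convex and does not contain $u$. The Knaster–Kuratowski–Mazurkiewicz lemma therefore gives condition (a), while (b) is false.

**Remark 3.8.** Corollary 3.2 gives a converse to existence results of the type stated in [12], for problem (2.1). Theorem 3.4 identifies, within its class of kernels, when the range condition used in [9] follows from maximality. The answer is the identity used in [1], up to a positive factor.

These results concern solvability for whole families of data. They do not exclude a solution of one particular problem with another kernel. We do not know whether the homeomorphism assumption in Theorem 3.4 can be weakened to continuity.
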